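# Loops and Limit Cycles in Attractor Neural Networks: The Role of the Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether loops in the wiring of a Hebbian network can raise its storage capacity. The answer depends on the period $\ell$ of the stored sequences. We consider parallel zero-temperature dynamics on asymptotically regular graphs of diverging degree, with the same loop densities at every neuron, and prove closed equations for the overlap at each fixed time. Loops whose length is a multiple of $\ell$ feed the signal back, while pairs of paths of equal length add noise. When the loop densities are small and decay exponentially with length, we control these equations for all times and obtain their capacity to first order. Small-world networks sufficiently close to random have a strictly larger capacity than random networks if $\ell\le4$ (with directed links if $\ell\le2$). The bound is sharp: for $\ell\ge5$, no sufficiently weak, exponentially decaying loopiness raises the capacity.

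---

Neural wiring contains many more short loops than a random graph does [1], and in models of associative memory these loops are usually counted as a cost. In simulations, Hopfield networks do better on random graphs than on lattices or small worlds [2], and they improve as the clustering is reduced [3]. The benchmark is the extremely diluted asymmetric network, which has no short loops and stores $2/\pi$ patterns per incoming synapse [4].

Two signal-to-noise theories support this picture. Roudi and Treves [5] wrote the stationary noise and self-interaction of a threshold-linear network as series over loops, and found a loss of capacity. Zhang and Chen [6] introduced the loopiness coefficients $L_n$ for a network storing one long sequence. They concluded that loopiness degrades recall, and argued qualitatively that the same holds for the Hopfield model. One known exception concerns reciprocal links, for which spin-glass theory predicts a gain for static patterns [7].

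Between the Hopfield model [8] and the long sequence [9] lie networks that store many cycles of a fixed period $\ell$. Mimura, Kawamura and Okada [10] treated the fully connected case by path integrals, and found capacities rising from $0.138$ to $0.269$ with $\ell$. Recent mean-field theories relate delayed feedback to the eigenphases of the stored dynamics [11] and to cyclic correlations of random couplings [12]. These theories are heuristic. Rigorous work covers error-free recall on graphs at lower loads [13], and iterations on sparse matrices with independent entries or on other structured ensembles [14, 15]. We know of no work, heuristic or rigorous, on how the loop lengths and the period together determine the capacity.

In this paper we ask for which periods loops can improve on random wiring. We first prove exact equations for the overlap (Theorem 1), and then derive from them the capacity of weakly loopy networks (Theorem 2). For such networks the answer is that loops can help if and only if $\ell\le4$ (the Corollary and Theorem 3).

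We begin with the loops. Let $c_{ij}=1$ if neuron $j$ feeds neuron $i$ and $c_{ij}=0$ otherwise, with $c_{ii}=0$. A *wiring* is a sequence of such graphs on $N$ neurons with two properties. First, all in-degrees and out-degrees are $(1+o(1))k$, uniformly, where $k\to\infty$. Second, with $P=(c_{ij}/k)$, the limits

$$
\Lambda_n=\lim k\,(P^n)_{ii},\qquad \Lambda_{a,b}=\lim k\,\big(P^a(P^{T})^b\big)_{ii}\qquad(n,a,b\ge1)\tag{1}
$$

exist uniformly in $i$ and do not depend on $i$. No relation between $k$ and $N$ is assumed.

Thus $\Lambda_n$ measures directed loops of length $n$, and $\Lambda_{a,b}$ measures pairs of paths of lengths $a$ and $b$ with common ends. Always $\Lambda_1=0$ and $\Lambda_{1,1}=1$. On an undirected graph these are the coefficients of Ref. [6]: $\Lambda_n=L_{n-2}$ and $\Lambda_{a,b}=L_{a+b-2}$, with $L_0=1$.

We now define the network. Fix $\ell\ge1$, and let $p$ be a multiple of $\ell$ with $p/k\to\alpha>0$. Neuron $i$ carries an independent uniform vector $\xi_i\in\{\pm1\}^p$ of pattern bits. Let $S$ be a $p\times p$ permutation matrix whose cycles all have length $\ell$. The couplings and the dynamics are

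$$
J_{ij}=P_{ij}\langle\xi_i,S\xi_j\rangle,\qquad h_i(t)=\sum_jJ_{ij}s_j(t),\qquad s_i(t+1)=g(h_i(t)),\tag{2}
$$

with $g=\operatorname{sgn}$ and $\operatorname{sgn}0=1$. The case $\ell=1$ is the Hopfield model.

Choose a coordinate vector $e_0$, and put $e_t=S^te_0$ and $\zeta_i(t)=\langle\xi_i,e_t\rangle$. These bits form the cycle to be recalled. The initial state is $s_i(0)=\zeta_i(0)x_i$, where the $x_i$ are independent signs of mean $m_0\in(0,1]$, independent of the patterns.

The limit is described by a single neuron. Let $x(0)$ be a sign of mean $m_0$, and let $\phi$ be an independent centered Gaussian process with covariance $R$. Writing $\equiv$ for congruence modulo $\ell$, set

$$
x(t+1)=g\big(m(t)+\phi(t)+Y(t)\big),\qquad Y(t)=\sum_{u<t}\Gamma(t,u)x(u),\tag{3}
$$

$$
m(t)=\mathbb E\,x(t),\qquad C(t,u)=\mathbf 1_{t\equiv u}\,\mathbb E\,x(t)x(u),\qquad G(t,u)=\frac{\partial\,\mathbb E\,x(t)}{\partial\phi(u)},\tag{4}
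$$

$$
\Gamma=\alpha\sum_{\ell\mid n}\Lambda_nG^{n-1},\qquad R=\alpha\sum_{a\equiv b}\Lambda_{a,b}\,G^{a-1}C\,(G^T)^{b-1}.\tag{5}
$$

The derivative refers to a deterministic shift of $\phi(u)$, with $m,\Gamma,R$ held fixed. Since $G$ is strictly lower triangular, each entry in Eq. (5) is a finite sum, and the equations are solved one time step after another.

To see that this recursion is well defined, let $\zeta(t)$ be $\ell$-periodic, with fresh independent uniform signs over one period. Then $C$ is the Gram matrix of $s(t)=\zeta(t)x(t)$. The kernel $\Lambda_{a,b}\mathbf 1_{a\equiv b}$ is positive semidefinite, so it is the Gram matrix of vectors $z_a$ with $|z_1|=1$. Hence $R$ is the Gram matrix of

$$
\Phi(t)=\sqrt\alpha\sum_az_a\otimes(G^{a-1}s)(t).
$$

Let $\mathcal F_t$ be generated by $x(0),\phi(0),\dots,\phi(t-1)$, and put

$$
\sigma_t^2=R(t,t),\qquad \hat\phi(t)=\mathbb E[\phi(t)\mid\mathcal F_t],\qquad \tau_t^2=\operatorname{Var}(\phi(t)\mid\mathcal F_t).
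$$

Then $\tau_{t+1}$ is the distance from $\Phi(t+1)$ to the span of $\Phi(0),\dots,\Phi(t)$. The vector $z_1\otimes\zeta(t+1)\big(x(t+1)-\mathbb E[x(t+1)\mid\mathcal F_t]\big)$ is orthogonal to that span. Projecting on it gives

$$
\tau_0^2=\alpha,\qquad\tau_{t+1}^2\ge\alpha\,\mathbb E\operatorname{Var}\big(x(t+1)\mid\mathcal F_t\big).\tag{6}
$$

So for $g=\operatorname{sgn}$ every $\tau_t$ is positive and the fields in Eq. (3) have densities. Moreover $G(t,\cdot)=R^{-1}\mathbb E[\phi\,x(t)]$, with $R$ and $\phi$ restricted to times before $t$.

**Theorem 1.** *For every wiring, all $\ell,\alpha,m_0$ as above, and every fixed $t$, the overlap $N^{-1}\sum_i\zeta_i(t)s_i(t)$ converges in probability to $m(t)$.*

The proof makes the signal-to-noise expansion exact by measuring how much a quantity depends on each site. Let $\mathbb E_j$ average over $(\xi_j,x_j)$, and put $\Delta_j=1-\mathbb E_j$ and $\Delta_I=\prod_{j\in I}\Delta_j$. For a random scalar or Euclidean vector $Z$ and a set $H$ of sites, write $Z=O_H(\delta)$ if

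$$
\|\Delta_IZ\|_{L^q}\le K_{q,|I|}\,\delta\,k^{-|I\setminus H|/2}
$$

for all $q\ge2$ and all sets $I$, including the empty set. The constants must be uniform in $k$ and in the sites and coordinates that label $Z$. We write $o_H(1)$ if $\delta\to0$. Deterministic weights $w_j$ are *admissible* if $k\max_j|w_j|$ and $\sum_j|w_j|$ are bounded. The rows of each $P^n$ are admissible.

**Lemma.**

*(a) Products and inner products obey $O_H(\delta)\,O_H(\delta')=O_H(\delta\delta')$. If $f$ and all its derivatives are bounded, then $f$ of finitely many $O_H(1)$ scalars is $O_H(1)$, and changing the arguments by $o_H(1)$ changes it by $o_H(1)$.*

*(b) Let $j\notin H$. If $Z=O_H(\delta)$, then $\Delta_jZ=O_{H\cup j}(\delta k^{-1/2})$. If $Z=O_{H\cup j}(\delta)$, then $\mathbb E_jZ=O_H(\delta)$, and for scalar $Z$ also $\mathbb E_j[\xi_jZ]=O_H(\delta)$.*

*(c) If the vector $Z$ is $O_\emptyset(\delta)$, then $\langle\xi_i,Z\rangle=O_i(\delta)$.*

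*(d) If $w$ is admissible and $Z_j=O_{H\cup j}(\delta)$, then $\sum_{j\notin H}w_j\Delta_jZ_j=O_H(\delta k^{-1/2})$. In particular $\sum_{j\notin H}w_jZ_j=O_H(\delta)$.*

Part (d) and its proof adapt the fluctuation averaging of random matrix theory [16].

*Proof.* (a) Let $\nabla_jZ$ be $Z$ minus its value after site $j$ is replaced by an independent copy. Averaging $\nabla_IZ$ over the copies gives $\Delta_IZ$, and $\nabla_IZ=\nabla_I\Delta_IZ$. So $\nabla$ may replace $\Delta$ in the definition.

Interpolate the $2^{|I|}$ resampled versions of $Z$ multilinearly by $Z(\beta)$, $\beta\in[0,1]^I$. Up to sign, $\partial_{I'}Z(\beta)$ is a convex combination of copies of $\nabla_{I'}Z$, and $\nabla_If(Z)$ is the integral of $\partial_If(Z(\beta))$. The product rule, the chain rule and Hölder's inequality give the first two claims. The last follows by integrating the gradient of $f$ along a segment.

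(b) The last claim is Bessel's inequality for the orthonormal functions $\xi_j^\mu$. The others follow from the definition.

(c) Apply Khintchine's inequality to $\langle\xi_i,\mathbb E_iZ\rangle$. For $\langle\xi_i,\Delta_iZ\rangle$, use (a), (b) and $\xi_i=O_i(\sqrt k)$.

(d) Apply $\Delta_I$, and put $\delta'=\delta k^{-|I\setminus H|/2}$. Each term with $j\in I$ has norm $O(k^{-1}\delta'k^{1/2})$. For the other terms put $T_j=\Delta_j\Delta_IZ_j$, and expand $\mathbb E|\sum w_jT_j|^q$ for even $q$.

Consider the index tuples with a given pattern of coincidences, in which $v$ indices occur exactly once. They have at most $(q+v)/2$ distinct entries, so their total weight is $O(k^{-(q-v)/2})$. For each lone index $j$, insert $1=\mathbb E_j+\Delta_j$ in all the other factors. Since $\mathbb E_jT_j=0$, a term survives only if each lone index contributes at least one $\Delta_j$. By Hölder's inequality such a term is $O(\delta'^qk^{-v/2})$. The total is $O(\delta'^qk^{-q/2})$. ∎

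*Proof of Theorem 1.* In Steps 1–4 we take $g=\tanh(\cdot/\gamma)$, with $\gamma>0$ fixed, in both Eq. (2) and Eq. (3).

By induction on time, $R(t,u)$, $G(t,u)$ and $\Gamma(t,u)$ vanish unless $t-u\equiv0$, $1$ and $-1$, respectively. Hence $y(t)=\zeta(t+1)\phi(t)$ is Gaussian with covariance $R$ and is independent of $(\zeta,x(0))$. As $g$ is odd,

$$
s(t+1)=g\big(m(t)\zeta(t+1)+y(t)+(\Gamma s)(t)\big).
$$

This defines smooth functions $s(t)=f_t(y;\zeta,x(0))$, which satisfy

$$
\mathbb E\,\zeta(u)f_t=m(t)\mathbf 1_{u\equiv t},\qquad \mathbb E f_tf_u=C(t,u),\qquad\mathbb E\,\partial_uf_t=G(t,u).\tag{7}
$$

In the network, split $\xi_js_j(t)=X_j(t)+V_j(t)$ with $V_j(t)=\mathbb E_j[\xi_js_j(t)]$, and define

$$
\widetilde W_i(t)=\sum_{n=1}^{t+1}\sum_j(P^n)_{ij}\,S^n(G^{n-1}X_j)(t).\tag{8}
$$

Let $W_i(t)$ be $\mathbb E_i\widetilde W_i(t)$ with the $\ell$ coordinates of the recalled cycle set to zero, and let $y_i(t)=\langle\xi_i,W_i(t)\rangle$. We prove by induction that

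$$
W_i^\mu(u)=O_\emptyset(k^{-1/2}),\qquad\langle W_i(u),W_i(v)\rangle=R(u,v)+o_\emptyset(1),\tag{9}
$$

$$
h_i(u)=m(u)\zeta_i(u+1)+y_i(u)+(\Gamma s_i)(u)+o_i(1).\tag{10}
$$

Assume these for $u,v<t$. By the Lemma, $s_i(u)=f_u(y_i;\zeta_i,x_i)+o_i(1)=O_i(1)$ for $u\le t$. In particular $V_i(u)=O_\emptyset(1)$.

*Step 1: Gaussian averages.* Let $\psi$ be a function of $y_i(0),\dots,y_i(t-1)$, bounded together with all its derivatives, which may also depend on $(\zeta_i,x_i)$. For $\mu$ outside the recalled cycle, $\psi(y_i-\xi_i^\mu W_i^\mu)$ does not depend on $\xi_i^\mu$. Taylor's formula with integral remainder, and parts (a) and (b), give

$$
\mathbb E_i[\xi_i^\mu\psi]=\sum_uW_i^\mu(u)\,\mathbb E_i\partial_u\psi+O_\emptyset(k^{-1}).\tag{11}
$$

Take $y\sim\mathcal N(0,R)$ independent of the network, and differentiate $\mathbb E_i\mathbb E_y\psi(\sqrt\beta\,y_i+\sqrt{1-\beta}\,y)$ in $\beta$. By Eq. (11) and Gaussian integration by parts, the derivative is

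$$
\tfrac12\sum_{u,v}\big(\langle W_i(u),W_i(v)\rangle-R(u,v)\big)\,\mathbb E_i\mathbb E_y\partial_u\partial_v\psi+\beta^{-1/2}O_\emptyset(k^{-1/2}).
$$

Integration over $[0,1]$ yields

$$
\mathbb E_i\psi(y_i)=\mathbb E\psi(y)+o_\emptyset(1).\tag{12}
$$

A vector in $\mathbb R^p$ whose coordinates are $O_\emptyset(\delta)$ is $O_\emptyset(\delta\sqrt k)$. So Eqs. (7), (11) and (12) give, for $u,v\le t$,

$$
\mathbb E_i[s_i(u)s_i(v)]=C(u,v)+o_\emptyset(1),\qquad V_i(t)=m(t)e_t+(GW_i)(t)+o_\emptyset(1).\tag{13}
$$

*Step 2: what returns to a neuron.* Let $w$ be admissible, $v\le t$, and $Z=\sum_jw_jX_j(v)$. By (d), each coordinate of $Z$ is $O_\emptyset(k^{-1/2})$, so $Z=O_\emptyset(1)$. This proves the first part of Eq. (9) at time $t$. It also shows that $\widetilde W_i(u)-W_i(u)=O_i(k^{-1/2})$ for $u\le t$.

We claim that for each integer $n$,

$$
\langle\xi_i,S^n\Delta_iZ\rangle=\mathbf 1_{\ell\mid n}\,p\,w_i\,s_i(v)+O_i(k^{-1/2}).\tag{14}
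$$

The terms with $j\ne i$ add up to

$$
\sum_{j\ne i}w_j\,\Delta_j\big[\langle\xi_i,S^n\xi_j\rangle\,\Delta_is_j(v)\big].
$$

The bracket is $O_{\{i,j\}}(\sqrt k)\,O_{\{i,j\}}(k^{-1/2})$, so the sum is $O_i(k^{-1/2})$ by (d). By (c), the term $j=i$ equals $w_i\langle\xi_i,S^n\xi_i\rangle s_i(v)+O_i(k^{-1})$. If $\ell\mid n$, then $\langle\xi_i,S^n\xi_i\rangle=p$. Otherwise it is a sum of $p/\ell$ independent bounded centered variables, and is $O_i(\sqrt k)$. This proves Eq. (14).

*Step 3: the covariance.* Let $w'$ be admissible and $u\le t$. We have

$$
\langle X_j(u),S^nZ\rangle=\Delta_j\big[s_j(u)\langle\xi_j,S^n\mathbb E_jZ\rangle\big]+s_j(u)\langle\xi_j,S^n\Delta_jZ\rangle-\langle V_j(u),S^n\Delta_jZ\rangle .
$$

The bracket is $O_j(1)$ by (c), the middle term is given by Eq. (14), and the last term is $O_j(k^{-1/2})$. Sum with the weights $w'_j$. The weights $pw_jw'_j$ are also admissible, so (d) and Eq. (13) give

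$$
\Big\langle\sum_jw'_jX_j(u),\,S^nZ\Big\rangle=\mathbf 1_{\ell\mid n}\,C(u,v)\;p\sum_jw_jw'_j+o_\emptyset(1).
$$

Apply this to rows of $P^a$ and $P^b$, with $n=b-a$. By Eqs. (1), (5) and (8), $\langle\widetilde W_i(u),\widetilde W_i(v)\rangle=R(u,v)+o_\emptyset(1)$. Replacing $\widetilde W_i$ by $W_i$ costs $o_i(1)$, which becomes $o_\emptyset(1)$ on applying $\mathbb E_i$. This completes Eq. (9).

*Step 4: the field.* By Eq. (13), part (d) and Eq. (8),

$$
\begin{aligned}
S\sum_jP_{ij}\xi_js_j(t)&=m(t)e_{t+1}+S\sum_jP_{ij}\big(X_j+G\widetilde W_j\big)(t)+o_\emptyset(1)\\
&=m(t)e_{t+1}+\widetilde W_i(t)+o_\emptyset(1).
\end{aligned}
$$

Take the inner product with $\xi_i$ and use (c). The part $\mathbb E_i\widetilde W_i(t)$ contributes $y_i(t)+o_i(1)$. By Eq. (14), the part $\Delta_i\widetilde W_i(t)$ contributes $(\Gamma s_i)(t)+o_i(1)$. This proves Eq. (10) and closes the induction.

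Now use Eq. (12), and (d) with $w_i=1/N$. The overlap converges to $m(t)$, and the empirical law of $\zeta_i(t+1)h_i(t)$ converges to the law of the field in Eq. (3).

*Step 5: the sign function.* As $\gamma\to0$, the solution of Eqs. (3)–(5) converges to the solution for $\operatorname{sgn}$, and so do the laws of the fields. This follows by induction on $t$, because the limiting fields have no atoms and $G(t,\cdot)=R^{-1}\mathbb E[\phi\,x(t)]$.

To compare the two networks we use the Hanson–Wright inequality [17]. For a vector $\xi$ of independent uniform signs and a matrix $M$ with zero diagonal, it states that

$$
\mathbb P(|\xi^TM\xi|>z)\le2\exp\big[-c\min\big(z^2/\|M\|_F^2,\;z/\|M\|_{\rm op}\big)\big],
$$

with an absolute constant $c>0$.

For $a,b\in\{0,\pm1\}^N$, put $\eta=\max_{i:\,a_i\ne0}(P|b|)_i$. Then $a^TJb=\xi^TM\xi$ with $M=(a_iP_{ij}b_j)\otimes S$. We have $\|M\|_F^2\le pN\eta/k$, and the row and column sums give $\|M\|_{\rm op}^2\le2\eta$. A union bound over the $9^N$ pairs shows that, with probability tending to one, $|a^TJb|\le K\sqrt\eta\,N$ for all of them.

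Any $b\in[-2,2]^N$ equals $\int_0^2b^{(z)}dz$, where $b^{(z)}_j=\operatorname{sgn}(b_j)\mathbf 1_{|b_j|>z}$ and $P|b^{(z)}|\le P|b|/z$. Hence for every $\eta>0$, the sum of $|(Jb)_i|$ over the sites with $(P|b|)_i\le\eta$ is at most $3K\sqrt\eta\,N$. Therefore, for every $z>0$,

$$
N^{-1}\#\{i:|(Jb)_i|>z\}\le\frac{2\|b\|_1}{N\eta}+\frac{3K\sqrt\eta}{z}.\tag{15}
$$

Run the sign network $(s,h)$ and the smooth network $(\tilde s,\tilde h)$ from the same data. Then

$$
|s_i(t+1)-\tilde s_i(t+1)|\le1-\tanh(z/\gamma)+2\cdot\mathbf 1_{|\tilde h_i(t)|\le z}+2\cdot\mathbf 1_{|h_i(t)-\tilde h_i(t)|>z}.
$$

Apply Eq. (15) with $b=s(t)-\tilde s(t)$, and let $k\to\infty$, $\gamma\to0$, $\eta\to0$, $z\to0$, in this order. By induction on $t$,

$$
\lim_{\gamma\to0}\limsup_{k\to\infty}N^{-1}\mathbb E\|s(t)-\tilde s(t)\|_1=0,
$$

which proves the theorem. ∎

We now turn to long times, with $g=\operatorname{sgn}$. As in Ref. [9], the network size is taken to infinity first. The *capacity* $\alpha_c$ is the supremum of the loads for which $m(t)\not\to0$ when $m_0=1$. Put $F(z)=\operatorname{erf}(z/\sqrt2)$ and $\kappa=F'(0)=\sqrt{2/\pi}$. If $\Lambda_{1,1}$ is the only nonzero coefficient in Eq. (5), then $m(t+1)=F(m(t)/\sqrt\alpha)$ and $\alpha_c=2/\pi$.

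In general, define

$$
A=\sum_{\ell\mid n}\Lambda_n,\qquad B=\sum_{a\ge2}\Lambda_{a,a},\qquad\alpha^*=\frac2\pi\Big(1+\frac4\pi A-B\Big).\tag{16}
$$

Fix $\theta>1$, and measure the loopiness by

$$
\varepsilon_1=\sum_{\ell\mid n}\theta^n\Lambda_n+\sum_{a\ge2}\theta^{2a}\Lambda_{a,a},\qquad\varepsilon=\varepsilon_1+\sum_{a\equiv b,\ a\ne b}\theta^{a+b}\Lambda_{a,b}.
$$

**Theorem 2.** *There are $K,\varepsilon_0>0$, depending only on $\theta$, such that the following holds whenever $0<\varepsilon\le\varepsilon_0$ and $m_0\in(0,1]$.*

*(i) If $\alpha>\alpha^*+K\varepsilon\varepsilon_1$, then $m(t)\to0$.*

*(ii) If $2/\pi-\varepsilon\le\alpha\le\alpha^*-K\varepsilon^{3/2}$, then $\liminf m(t)>0$, and every limit point of $m(t)^2$ is within $K\varepsilon^{3/2}$ of $3(\alpha^*-\alpha)$.*

*In particular, $\alpha^*-K\varepsilon^{3/2}\le\alpha_c\le\alpha^*+K\varepsilon\varepsilon_1$.*

*Proof.* Since $\alpha^*\ge(2/\pi)(1-\varepsilon)$, the interval in (ii) is nonempty, and we may assume $\alpha\ge2/\pi-\varepsilon$ throughout. Below, $K$ and the constants in $O(\cdot)$ depend only on $\theta$. Write $U_t=G(t+1,t)$.

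*Step 1: positivity and a coupling.* Let $x^-$ solve Eq. (3) with the same $\phi$ and $\Gamma$ but with $-m$ in place of $m$. Start it from a sign $x^-(0)\le x(0)$ of mean $-m_0$, chosen independently of $\phi$. Include $x^-(0)$ in $\mathcal F_t$, and put $Y^-=\Gamma x^-$. Then $x^-$ has the law of $-x$.

All entries of $m,G,C,\Gamma,R$ are nonnegative. Suppose this holds before time $t$. Then the spins up to time $t$ are nondecreasing functions of $(x(0),\phi)$, and $x^-(t)\le x(t)$. This gives $G(t,\cdot)\ge0$ and

$$
m(t)=\mathbb P\big(x(t)\ne x^-(t)\big).
$$

Pitt's theorem [18] states that nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This property persists when the independent variable $x(0)$ is added. So $C(t,\cdot)\ge0$, and Eq. (5) completes the induction.

Write $\phi(u)=R(u,t)\sigma_t^{-2}\phi(t)+\phi^\perp(u)$ for $u<t$. Given $\phi^\perp$ and the initial spins, $Y(t)$ and $Y^-(t)$ are nondecreasing in $\phi(t)$. Hence $\phi(t)+Y(t)$ lies in a given interval of length $2z$ with probability at most $F(z/\sigma_t)$, and the same holds for $Y^-$. Also, the density of $\phi(t)$ given $\mathcal F_t$ is at most $\kappa/(2\tau_t)$. These two facts give

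$$
U_t\le\kappa/\sigma_t,\qquad G(t+1,u)\le(\kappa/\tau_t)\,(\Gamma G)(t,u)\quad(u<t).\tag{17}
$$

Up to a null set, the event $x(t+1)\ne x^-(t+1)$ is the disjoint union of

$$
D_t=\{|\phi+Y^-|<m\},\qquad D'_t=\{-m-(Y-Y^-)<\phi+Y^-<-m\},
$$

with all quantities taken at time $t$. Since $\mathbb E(Y-Y^-)=2\Gamma m$,

$$
m(t+1)=\mathbb P(D_t)+\mathbb P(D'_t)\le F\big(m(t)/\sigma_t\big)+(\kappa/\tau_t)(\Gamma m)(t).\tag{18}
$$

Moreover $\mathbb P(D_t)>0$ if $m(t)>0$, so $m(t)>0$ for all $t$.

*Step 2: bounds uniform in time.* Let $c_1\in(0,1]$ be an absolute constant, chosen below. Put $\omega=\sqrt\theta$ and $\chi=\kappa(1+\varepsilon/c_1)/\sqrt\alpha$. For small $\varepsilon$ we have $\chi\le\omega$ and $\alpha\chi^2\le1$. We claim that for all $t$,

$$
\sum_uG(t,u)\,\omega^{t-u}\le\omega\chi,\qquad\tau_t\ge c_1\sqrt\alpha.\tag{19}
$$

Suppose this holds up to time $t$. The unweighted row sums of $G$ are then at most $\chi$. The largest weighted row sum is submultiplicative, so Eq. (5) gives

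$$
\sum_u\Gamma(t,u)\omega^{t-u}\le\varepsilon\sqrt\alpha,\qquad\sum_u(\Gamma G)(t,u)\omega^{t-u}\le\varepsilon,\qquad\alpha\le\sigma_t^2\le\alpha(1+\varepsilon).\tag{20}
$$

With Eq. (17), this proves the first claim at time $t+1$.

For the second claim, note that $|Y(t)|\le\varepsilon\sqrt\alpha\le\tau_t$. Let $\phi'$ be a conditionally independent copy of $\phi=\phi(t)$ given $\mathcal F_t$. The two resulting values of $x(t+1)$ differ whenever

$$
(\phi-\phi')/2>2\tau_t\quad\text{and}\quad|m(t)+(\phi+\phi')/2|<\tau_t.
$$

The half-difference and half-sum are independent centered Gaussians, of variances $\tau_t^2/2$ and $\sigma_t^2-\tau_t^2/2$. Since $m(t)\le1\le2\sigma_t$, this event has probability at least an absolute constant times $\tau_t/\sigma_t$. By Eq. (6), $\tau_{t+1}^2\ge c_1\sqrt\alpha\,\tau_t$ for a suitable absolute $c_1$. This proves Eq. (19).

*Step 3: loss of temporal correlation.* Let $\bar m=\limsup m(t)$. The rows of $\Gamma$ have uniformly exponential tails, so Eq. (18) gives

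$$
\bar m\le F(\bar m/\sqrt\alpha)+K\varepsilon\bar m.
$$

On $[0,2]$ we have $F(z)\le\kappa z(1-z^2/K)$. Thus $\bar m>0$ forces $\alpha=2/\pi+O(\varepsilon)$ and $\bar m^2=O(\varepsilon)$. In both parts of the theorem we may therefore assume these two estimates. From now on $t$ is large, so that $m(t)^2=O(\varepsilon)$.

Put $\rho_t=1-\tau_t^2/\sigma_t^2$. We have $\mathbb E[x(t+1)\mid\mathcal F_t]=F((m+\hat\phi+Y)/\tau_t)$. Deleting $Y$ changes its mean square by $O(\varepsilon)$. Deleting $m$ then changes it by $O(m^2)$, because the mean square is even in $m$. What remains is

$$
\mathbb E\,F(\hat\phi/\tau_t)^2=\mathbb E[\operatorname{sgn}\phi\,\operatorname{sgn}\phi']=\tfrac2\pi\arcsin\rho_t.
$$

By Eqs. (6) and (20), $\rho_{t+1}\le\frac2\pi\arcsin\rho_t+K\varepsilon$. Now $\rho_t\le1-c_1^2/2$, and on this range $\frac2\pi\arcsin\rho\le c_2\rho$ with an absolute $c_2<1$. Hence $\rho_t=O(\varepsilon)$ for large $t$.

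Let $\varphi_t$ be the density of $\mathcal N(0,\tau_t^2)$, so that $U_t=2\,\mathbb E\varphi_t(m+\hat\phi+Y)$. It follows that

$$
\mathbb E\hat\phi(t)^2=O(\varepsilon),\quad\tau_t=\kappa+O(\varepsilon),\quad U_t=1+O(\varepsilon),\quad C(t+1,u)=O(\sqrt\varepsilon)\ \ (u\le t).\tag{21}
$$

The last bound is obtained by conditioning on $\mathcal F_t$.

For fixed $n$ and large $t$, we have $G^n(t,t-n)=U_{t-1}\cdots U_{t-n}\ge1-Kn\varepsilon$. The whole row sums to at most $\chi^n\le1+Kn\omega^n\varepsilon$. So this row is within $K\varepsilon\theta^n$ of the unit vector at $t-n$, in the $1$-norm. Equations (5) and (21), positivity and dominated convergence now give

$$
\begin{gathered}
\limsup|\sigma_t^2-\alpha(1+B)|\le K\varepsilon^{3/2},\qquad\liminf\sigma_t^2\ge\alpha(1+B-K\varepsilon\varepsilon_1),\\
\sum_u\Gamma(t,u)\le\tfrac2\pi A+K\varepsilon\varepsilon_1.
\end{gathered}\tag{22}
$$

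*Step 4: the upper bound.* By Eqs. (18), (21) and (22),

$$
\bar m\le F\Big(\bar m\big/\sqrt{\alpha(1+B-K\varepsilon\varepsilon_1)}\Big)+\big(\tfrac2\pi A+K\varepsilon\varepsilon_1\big)\bar m.
$$

If $\bar m>0$, divide by $\bar m$, and use $F(z)=\kappa z(1-z^2/6+O(z^4))$ and $A,B\le\varepsilon_1$. We obtain

$$
\alpha+\tfrac13\bar m^2\big(1+O(\varepsilon)\big)\le\alpha^*+K\varepsilon\varepsilon_1.
$$

This proves (i) and the upper estimate in (ii).

*Step 5: the lower bound.* We have

$$
\mathbb P(D_t)=\int_{-m(t)}^{m(t)}\mathbb E\,\varphi_t(z-\hat\phi-Y^-)\,dz.
$$

Without $Y^-$ this integral equals $F(m(t)/\sigma_t)$. Since $|Y^-|\le K\varepsilon$ and $|\varphi_t'(z)|\le K|z|$, Eq. (21) gives

$$
\mathbb P(D_t)=F\big(m(t)/\sigma_t\big)+O(\varepsilon^{3/2})\,m(t)=\big(1+O(\varepsilon)\big)m(t).\tag{23}
$$

On the interval that defines $D'_t$, the conditional density of $\phi(t)$ is at least $\frac12(1-K\varepsilon-K\hat\phi(t)^2)_+$. Also $Y(t)-Y^-(t)\ge2\sum_u\Gamma(t,u+1)\mathbf 1_{D_u}$. Hence, summing over any set of times $u<t$,

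$$
\mathbb P(D'_t)\ge\sum_u\Gamma(t,u+1)\,\mathbb E\big[\mathbf 1_{D_u}\big(1-K\varepsilon-K\hat\phi(t)^2\big)\big].\tag{24}
$$

The event $D_u$ may be very rare, so we need to know that $\hat\phi(t)$ stays small on it. Let $Z=(\phi(u)-\hat\phi(u))/\tau_u$, and write $\hat\phi(t)=Z_1+\beta Z+Z_2$, where $Z_1$ is $\mathcal F_u$-measurable and $Z_2$ is independent of $\mathcal F_{u+1}$. The three terms are centered, and their variances add up to $O(\varepsilon)$. Given $\mathcal F_u$, the event $D_u$ confines $Z$ to an interval of length $2m(u)/\tau_u$. Thus $\mathbb E[(1+Z^2)\mathbf 1_{D_u}\mid\mathcal F_u]\le Km(u)$, and so

$$
\mathbb E[\mathbf 1_{D_u}\hat\phi(t)^2]\le K\varepsilon\,m(u).
$$

In Eq. (24), keep the times $u=t-n$ with $\ell\mid n$ and $n\le n_0=\lfloor\varepsilon^{-1/2}\rfloor$. For these, $\Gamma(t,u+1)\ge\frac2\pi\Lambda_n(1-K\sqrt\varepsilon)$. With Eqs. (22) and (23), for all large $t$,

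$$
m(t+1)\ge(1-K\varepsilon^{3/2})\,F\Big(\frac{m(t)}{\sqrt{\alpha(1+B)}}\Big)+(1-K\sqrt\varepsilon)\,\frac2\pi\sum_{\ell\mid n,\ n\le n_0}\Lambda_n\,m(t-n).
$$

The right side is nondecreasing in each overlap. Let $\Psi(\mu)$ be its value when all the overlaps equal $\mu$. Since $\sum_{\ell\mid n,\,n>n_0}\Lambda_n=O(\varepsilon^2)$, for $\mu^2=O(\varepsilon)$ we have

$$
\Psi(\mu)/\mu=1+\tfrac\pi4\big(\alpha^*-\alpha-\tfrac13\mu^2\big)+O(\varepsilon^{3/2}).
$$

In case (ii), therefore, $\Psi(\mu)\ge\mu$ for all small $\mu>0$. Choose such a $\mu$ below $n_0+1$ consecutive late values of $m$. By induction, all later values are at least $\mu$. So $\underline m=\liminf m(t)$ is positive, and $\underline m\ge\Psi(\underline m)$ gives $\underline m^2\ge3(\alpha^*-\alpha)-K\varepsilon^{3/2}$. ∎

We now apply these results to particular topologies. In the fully connected network, all coefficients except $\Lambda_1$ equal one, and Theorem 1 gives the dynamics of the model of Ref. [10]. For $\ell=1$, Eq. (5) becomes $\Gamma=\alpha G(1-G)^{-1}$ and $R=\alpha(1-G)^{-1}C(1-G^T)^{-1}$. These are the generating functional equations of the Hopfield model [8].

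On any undirected wiring, at times $t<\ell$, Eq. (5) gives

$$
\sigma_t^2=\alpha\sum_{n=0}^tL_{2n}\,U_{t-1}^2\cdots U_{t-n}^2.
$$

This has the form of the variance formula of Ref. [6], but with $L_{2n}$ where that formula has $L_n$. The two agree on fully connected and dense random graphs, where $L_n$ is the same for all $n\ge1$.

For small-world networks we use the version with independent links. Place the neurons on a ring, take $\log N\ll k\ll N$, and fix $r\in[0,1]$. Link $j$ to $i\ne j$ with probability

$$
r\,\mathbf 1_{\operatorname{dist}(i,j)\le k/2}+(1-r)\,k/N.
$$

The choices are independent over ordered pairs in the directed version, and over unordered pairs in the undirected version. Thus $1-r$ plays the role of the rewiring probability, and $r=0$ is the random network.

**Corollary.** *Consider the directed small world for any $\ell$, or the undirected one for $\ell\ge3$. Its capacity is $2/\pi$ at $r=0$, and as $r\to0$,*

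$$
\frac\pi2\,\alpha_c=\begin{cases}1+\dfrac4\pi r^2+O(r^3),&\ell=1,2,\\[2mm]1+\dfrac3\pi r^3+O(r^4),&\ell=3,\\[2mm]1+\dfrac23\Big(\dfrac4\pi-1\Big)r^4+O(r^6),&\ell=4,\\[2mm]1-\dfrac23r^4+O(r^5),&\ell\ge5.\end{cases}
$$

*So for small $r>0$, it stores more than the random network of the same degree if and only if $\ell\le4$.*

*Proof.* The matrix $\bar P=\mathbb EP$ is symmetric, with entries at most $1/k$. The scalar and matrix Bernstein inequalities [19] give three estimates, almost surely for large $N$, each with $\delta=O(\sqrt{\log N/k})$:

- all degrees are within $\delta k$ of $k$;
- $\|P-\bar P\|_{\rm op}\le\delta$;
- all entries of $\bar P(P-\bar P)$ and $\bar P(P^T-\bar P)$ are at most $\delta/k$ in modulus.

The columns of the last two matrices have bounded $1$-norm, so their Euclidean norm is $o(k^{-1/2})$. The rows and columns of $P$ and $\bar P$ have Euclidean norm $O(k^{-1/2})$. Consider a diagonal entry of a product of $n\ge3$ factors $P$ or $P^T$. We may replace first the inner factors, and then the two outer ones, by $\bar P$, at a uniform cost $o(1/k)$.

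In $k(\bar P^n)_{ii}$, walks that use the term $(1-r)k/N$ contribute $O(k/N)$. The others form a Riemann sum for $r^nI_n$, where $I_n\le1$ is the density at zero of a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$. Hence

$$
\Lambda_n=\Lambda_{a,n-a}=r^nI_n\quad(n\ge3),\qquad I_3=\tfrac34,\quad I_4=\tfrac23.
$$

The scalar Bernstein inequality also gives $\Lambda_2=r^2$ in the directed case. In the undirected case $\Lambda_2=1$, but it does not enter Eq. (5) when $\ell\ge3$.

Apply Theorem 2 with $\theta=2$. Here $\varepsilon$ is of order $r^2$, $r^3$ and $r^4$ for $\ell\le2$, $\ell=3$ and $\ell\ge4$, respectively. ∎

The change of sign between periods four and five is a general property of weakly loopy wirings.

**Theorem 3.** *For each $\lambda\in(0,1)$ there is $b_0>0$ with the following property. Let a wiring, directed or undirected, satisfy $0<\Lambda_{2,2}\le b_0$ and $\Lambda_{a,a}\le\lambda^{2a-2}$ for all $a$. Then for every $\ell\ge5$,*

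$$
\alpha_c\le\frac2\pi-\frac{\Lambda_{2,2}}5.
$$

*For each $\ell\le4$, there are wirings satisfying the same hypotheses with $\alpha_c>2/\pi$.*

The decay condition holds, for example, on regular graphs with $k=o(N)$ for which the second singular value of $P$ is at most $\lambda$. On such graphs $\|P^a\|_F^2\le1+\lambda^{2a-2}N/k$.

*Proof.* The last assertion is the Corollary with small $r$. For the first, average Eq. (1) over $i$, so that $\Lambda_{a,a}=\lim(k/N)\|P^a\|_F^2$. Since $\|P\|_{\rm op}\le1+o(1)$, this is nonincreasing in $a$. The Cauchy–Schwarz inequality for traces gives

$$
\max(\Lambda_{a+b},\Lambda_{a,b})\le\sqrt{\Lambda_{a,a}\Lambda_{b,b}}\le\tfrac12(\Lambda_{a,a}+\Lambda_{b,b}).\tag{25}
$$

Split each multiple $n$ of $\ell$ as $a+b$, with $a=\lceil n/2\rceil-1$ and $b=\lfloor n/2\rfloor+1$. Since $\ell\ge5$, we have $2\le a<b$, and the pairs for different $n$ are disjoint. Thus $A\le B/2$, and

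$$
\alpha^*\le\frac2\pi-\frac2\pi\Big(1-\frac2\pi\Big)B\le\frac2\pi-0.23\,\Lambda_{2,2}.
$$

It remains to bound the error in Theorem 2. Take $\theta=\lambda^{-1/8}$. For $a\ge2$ we have $\Lambda_{a,a}\le\Lambda_{2,2}^{3/4}\lambda^{(a-1)/2}$, so

$$
\Sigma:=\sum_{a\ge2}\theta^a\sqrt{\Lambda_{a,a}}=O\big(\Lambda_{2,2}^{3/8}\big).
$$

By Eq. (25), $\varepsilon_1\le\Sigma^2$ and $\varepsilon\le2\Sigma+2\Sigma^2$. Hence $\varepsilon\varepsilon_1=O(\Lambda_{2,2}^{9/8})$, and Theorem 2 gives the claim for small $b_0$. ∎

Equation (25) also explains the number four. A feedback loop can be cut into two paths, and a path length $a\ge2$ carries the noise cost $\Lambda_{a,a}$. A triangle splits as $1+2$, so its cost can be of second order in its gain. A square splits as $2+2$, so the cost is paid once, and the gain wins because $4/\pi>1$. Every longer loop splits into two different lengths of at least two. The cost is then paid twice, and the gain loses because $4/\pi<2$.

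For the Hopfield model, the gain in the Corollary comes from reciprocal links, as Ref. [7] would suggest. Triangles alone also suffice. Take the neurons to be the elements of $(\mathbb Z_3\times\mathbb Z_M)^d$, with $d$ fixed and $M\to\infty$. Let $j$ feed $i$ when $j-i$ vanishes in all but one of the $d$ positions, and its $\mathbb Z_3$ component there is $1$. Then $k=dM$, and no link is reciprocated.

A walk that uses two different positions closes with probability at most $M^{-2}$. Counting the walks that use only one gives

$$
\Lambda_n=d^{2-n}\,\mathbf 1_{3\mid n},\qquad\Lambda_{a,b}=d^{2-a-b}\,\mathbf 1_{3\mid a-b}.
$$

For large $d$, Theorem 2 yields

$$
\frac\pi2\,\alpha_c=\begin{cases}1+\dfrac4{\pi d}+O(d^{-3/2}),&\ell=1,3,\\[2mm]1-d^{-2}+O(d^{-3}),&\text{all other }\ell.\end{cases}
$$

This wiring improves on random directed wiring for static patterns and for period three, and for no other period. On directed graphs, then, clustering need not harm the Hopfield model.

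Finally, we note the limits of these results. Theorem 1 needs diverging, asymptotically equal degrees, so it does not cover finite connectivity or scale-free networks. The capacity is that of the limiting equations, and we make no claim about times that grow with $k$. Theorem 2 needs weak loopiness, which excludes undirected graphs at periods one and two, where $\Lambda_2=1$ enters the feedback. We have not determined the largest possible gain for $\ell\le4$, or whether a strongly loopy wiring can exceed $2/\pi$ for some $\ell\ge5$.
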